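# The price of a single hidden layer: exact $L^p$ approximation rates for monotonic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with two hidden layers approximate the non-decreasing functions from $[0,1]^d$ to $[0,1]$, in $L^p$ norm, at the rate predicted by metric entropy. We ask what is lost with only one hidden layer. For all $d\ge2$ and $1\le p<+\infty$, we prove that $n$ hidden neurons with unrestricted weights have worst-case error at least $c\,n^{-1/\gamma}$, where $\gamma=p(d-1)+\min\{p,2\}$. The activation may be piecewise-polynomial, rational, or the arctangent. Polynomials aside, the bound is attained up to a constant by all these activations when $p\ge2$, and by the rational and arctangent activations for every $p$. For ReLU and Heaviside networks and $p\geq 2$, removing the second hidden layer thus multiplies the size needed for accuracy $\varepsilon$ by $\varepsilon^{-2}$, up to log factors. The proof lifts the network to one more dimension, where it solves a linear partial differential equation of controlled order.

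## 1 Introduction

Many approximation lower bounds for neural networks compare two sizes: the metric entropy of the target set and a combinatorial dimension of the network. Such bounds apply very widely. At a fixed number of weights, however, they barely distinguish one bounded depth from another. They cannot tell whether a given layer of a nearly optimal construction is needed.

**Setting and related works.** Let $\mathcal M^d$ be the set of functions $f:[0,1]^d\to[0,1]$ that are non-decreasing in each variable. Gao and Wellner [GW07] showed that its metric entropy in $L^p$ norm has exponent
$$\alpha=\max\{d,\ p(d-1)\}.$$
Achour, Foucault, Gerchinovitz and Malgouyres [AFGM22] deduced that Heaviside networks with $W$ weights, and ReLU networks of bounded depth, have error at least $W^{-1/\alpha}$ up to log factors. They matched this bound with a Heaviside network having *two* hidden layers. We ask whether the second layer is needed, and how much it saves.

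The networks with one hidden layer of $n$ neurons, skip connections included, form the set
$$\Sigma_n=\Big\{x\mapsto a_0+w_0\cdot x+\sum_{i=1}^na_i\,\sigma(w_i\cdot x+b_i)\ :\ a_i,b_i\in\mathbb R,\ w_i\in\mathbb R^d\Big\}.$$
Their number of weights is of order $n$. With $\lambda$ the Lebesgue measure on $[0,1]^d$, we study
$$\mathcal E_n(F)_p=\sup_{f\in F}\ \inf_{g\in\Sigma_n}\|f-g\|_{L^p(\lambda)}$$
for $F=\mathcal M^d$ and for the subset $\mathcal C^d\subset\mathcal M^d$ of $\{0,1\}$-valued functions, the monotonic classifiers.

**Existing bounds for one hidden layer.** To our knowledge, the best lower bound on $\mathcal E_n(\mathcal M^d)_p$ has the exponent $1/\alpha$ of [AFGM22]. Related counting arguments for smoothness classes appear in [MM00, Sie23]. Upper bounds follow by smoothing $f$ and applying results for Sobolev spaces [Mha96, Pet98, MSX24]; we record them in Section 3.1. The two sides differ by a power of $n$ for every $p>1$.

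Eldan and Shamir [ES16] separated one hidden layer from two in high dimension, using the fact that the Fourier transform of a neuron lies on a line; see also [VJOB22]. Their input density is band-limited, hence has unbounded support. The difficulty of combining a compact domain with unbounded weights is discussed in [SES19]. Wang [Wan26] recently proved lower bounds on critical Besov classes by localizing neurons in the Radon domain, a step that uses a bound on the output weights.

**Main contributions and outline of the paper.** In Section 2 we prove a general inequality (Theorem 1). It says that a one-hidden-layer network, observed on a cube only, occupies a small fraction of the high frequencies in dimension $d+1$. The weights are arbitrary.

In Section 3 we apply it to monotonic functions. With
$$\gamma=p(d-1)+\min\{p,2\},$$
we prove the lower bound $c\,n^{-1/\gamma}$ for all $1\le p<+\infty$ (Theorem 2), and a matching upper bound for $p\ge2$ (Theorem 3). Neither has a log factor. The exponents compare as follows.

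| Range of $p$ | Two hidden layers ($\alpha$) | One hidden layer ($\gamma$) |
|---|---|---|
| $1\le p\le \frac d{d-1}$ | $d$ | $pd$ |
| $\frac d{d-1}\le p\le2$ | $p(d-1)$ | $pd$ |
| $2\le p<+\infty$ | $p(d-1)$ | $p(d-1)+2$ |

For $p<2$, the lower bound is attained by the arctangent and by non-polynomial rational activations. In that range we do not determine the exact rate of a fixed piecewise-polynomial activation. We also show that, on classifiers, a single neuron in a second hidden layer improves the rate for every $p\ge1$.

Section 4 treats the logistic activation and lists open questions. The proofs for Sections 3 and 4 are in the supplement.

**Additional bibliographical remarks.** Several ingredients have earlier counterparts. Homogeneous polynomials vanishing on the directions of ridge functions are a classical tool in density questions [LP93]. Our dimension count is related to trace arguments for shift-invariant spaces [BE06, OHJN16]. The change of regime at $p=2$ and the use of spectrally flat test functions parallel $n$-term trigonometric approximation [DT95]. The upper bound samples a ridgelet-type representation [Can99] at random, in the manner of [Bar93]. Lemma 3 uses the multiscale form of Maurey's argument, as in [BP90].

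**Definitions and notation.** Throughout, $d\ge2$ and $1\le p<+\infty$. We write $\widehat h(\xi)=\int h(x)e^{-i\xi\cdot x}dx$ and $\langle r\rangle=1+|r|$. The constants $c,C>0$ may change from line to line.

Let $\nu,\kappa\ge1$ be integers. A locally bounded measurable function $\sigma:\mathbb R\to\mathbb R$ has *type* $(\nu,\kappa)$ if there is a real polynomial $q$ of degree $\kappa$ such that the distribution $q\,\sigma^{(\nu+1)}$ is a polynomial of degree at most $\kappa-\nu-2$. A polynomial of negative degree is zero. The main examples are the following.

- A piecewise-polynomial function of degree at most $\nu$, with breakpoints $z_1,\dots,z_K$, has type $(\nu,K(\nu+1))$: take $q(t)=\prod_j(t-z_j)^{\nu+1}$.
- The arctangent has type $(1,4)$.
- A rational function without real poles has a type, since $\sigma^{(\nu+1)}(t)=O(|t|^{-\nu-2})$ for large $\nu$. Rational activations are always assumed to have no real poles.

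## 2 A general inequality for one-hidden-layer networks

### 2.1 Main result

It is convenient to work on $\Omega=[-5,5]^d$. Given $\nu$, the *lift* of a function $h$ on $\Omega$ is the function on $\mathbb R^{d+1}$ defined by
$$h^\sharp(x,s)=s^\nu h(x/s)\quad\text{if }1\le s\le4\text{ and }x/s\in\Omega,$$
and by $h^\sharp=0$ elsewhere. For $r\in\{1,2\}$ we have $\|h^\sharp\|_{L^r}\le C\|h\|_{L^r(\Omega)}$. Set $\mathcal K=[-6,6]^d\times[2,3]$, and give the sphere $\mathbb S^d$ its uniform probability measure.

**Theorem 1.** *Let $\sigma$ have type $(\nu,\kappa)$, and let $n\ge1$ and $R\ge1$. To every $g\in\Sigma_n$ one can attach a measurable function $\mu_g:\mathbb R^{d+1}\to[0,1]$ with the following properties.*

*(i) For all $r\ge R$, with $C$ depending only on $d$ and $\nu$,*
$$\int_{\mathbb S^d}\mu_g(r\theta)\,d\theta\le C\,\frac{\kappa n}{R^d}.$$

*(ii) If $g,g'\in\Sigma_n$ and $h=g-g'$, then every smooth function $\Psi$ supported in $\mathcal K$ satisfies*
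$$\Big|\int h^\sharp\,\Psi\Big|\le\int(\mu_g+\mu_{g'})\,\big|\widehat{h^\sharp}\big|\,\big|\widehat\Psi\big| .$$

Without the factor $\mu_g+\mu_{g'}$, (ii) would follow from Parseval's identity. By (i), this factor is small at most frequencies above $R$ when $\kappa n\ll R^d$. Note that $h^\sharp$ depends only on the values of $h$ on $\Omega$, so the networks may be arbitrarily large elsewhere.

### 2.2 Proof of Theorem 1

We first find a differential equation satisfied by the lifted network, and then turn it into a filter of small support.

**Lemma 1.** *Let $g\in\Sigma_n$ and $m\ge\nu+1$. There is a homogeneous polynomial $Q_g$ of degree $2m$ on $\mathbb R^{d+1}$, possibly zero, such that*
$$0\le Q_g\le1\ \text{ on }\mathbb S^d,\qquad\int_{\mathbb S^d}(1-Q_g)\le\frac{d!\,\kappa n}{m^d},$$
*and $Q_g(\partial)[s^\nu g(x/s)]=0$ as a distribution on $\{s>0\}$.*

*Proof.* For $i+j=m$, we claim that
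$$\partial_z^i\partial_s^j\big[s^\nu\sigma(z/s)\big]=s^{\nu-m}\Big(\frac d{dt}\Big)^{m-\nu-1}\big[(-t)^j\sigma^{(\nu+1)}(t)\big]\Big|_{t=z/s}.\tag{1}$$
Each side is $s^{\nu-m}$ times a linear differential operator with polynomial coefficients, applied to $\sigma$ and evaluated at $z/s$. On the monomial $t^a$ with $a\ge m$, both operators give
$$(-1)^j\frac{a!\,(a-\nu+j-1)!}{(a-i)!\,(a-\nu-1)!}\;t^{a-i}.$$
A nonzero operator of this kind cannot annihilate infinitely many monomials. The two operators therefore coincide, and (1) holds for distributions too.

Let $\mathcal H$ be the space of real homogeneous polynomials of degree $m$ on $\mathbb R^{d+1}$. Its dimension is $D=\binom{m+d}d\ge m^d/d!$. For $P\in\mathcal H$ and $w\ne0$, identity (1) with $z=w\cdot x+bs$ gives
$$P(\partial)\big[s^\nu\sigma(w\cdot x/s+b)\big]=s^{\nu-m}\Big(\frac d{dt}\Big)^{m-\nu-1}\big[P(w,b-t)\,\sigma^{(\nu+1)}(t)\big]\Big|_{t=w\cdot x/s+b}.$$
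If $q(t)$ divides $P(w,b-t)$, the last bracket is a polynomial of degree at most $m-\nu-2$, so the right-hand side vanishes. Divisibility imposes at most $\kappa$ linear conditions on $P$.

The affine part of $g$, including the neurons with $w_i=0$, lifts to a polynomial of degree at most $\nu<m$. Hence there is a subspace $\mathcal H'\subset\mathcal H$, of dimension $D'\ge D-\kappa n$, such that $P(\partial)[s^\nu g(x/s)]=0$ for all $P\in\mathcal H'$.

Take a basis $P_1,\dots,P_D$ of $\mathcal H$, orthonormal in $L^2(\mathbb S^d)$, whose first $D'$ elements span $\mathcal H'$. The sum $\sum_{j\le D}P_j^2$ does not depend on the orthonormal basis. It is therefore rotation invariant, and equal to $D$ on $\mathbb S^d$. The polynomial $Q_g=D^{-1}\sum_{j\le D'}P_j^2$ has all the required properties. ∎

*Proof of Theorem 1.* **Part 1: the filter.** Let $\mathsf P$ be the law of the sum of two independent uniform points of the ball of radius $1/2$ in $\mathbb R^{d+1}$. Then $0\le\widehat{\mathsf P}\le1$, and there is $A=A(d)$ such that $\widehat{\mathsf P}(\xi)\le1/16$ for $|\xi|\ge A$. Let $E$ be the Newtonian potential of $\delta_0-\mathsf P$. It vanishes outside the unit ball by Newton's theorem, and
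$$1-\widehat{\mathsf P}(\xi)=|\xi|^2\widehat E(\xi).\tag{2}$$

Set $m=\lfloor R/(8A)\rfloor$. If $m\le\nu$, then $R$ is bounded and $\mu_g=1$ works. Otherwise, let
$$B(u)=\sum_{j=m}^{2m}\binom{2m}ju^j(1-u)^{2m-j}.$$
This polynomial is divisible by $u^m$ and maps $[0,1]$ into $[0,1]$. On $[15/16,1]$ it satisfies $1-B(u)\le4^m(1-u)^m\le4^{-m}$.

By (2), the formula
$$\widehat T(\xi)=|\xi|^{-2m}B\big(1-\widehat{\mathsf P}(A\xi/R)\big)$$
defines a linear combination $T$ of convolutions of at most $2m$ rescaled copies of $E$ and $\mathsf P$. Thus $T$ is supported in the ball of radius $2mA/R\le1/4$. Define
$$\mu_g=1-Q_g\widehat T .$$
Then $0\le\mu_g\le1$, and $\mu_g(r\theta)\le4^{-m}+1-Q_g(\theta)$ for $r\ge R$. Lemma 1 gives (i).

**Part 2: the inequality.** Let $\Phi=Q_g(\partial)Q_{g'}(\partial)(T*T*\Psi)$, so that
$$\widehat\Phi=(1-\mu_g)(1-\mu_{g'})\widehat\Psi.$$
The smooth function $T*T*\Psi$ is supported within distance $1/2$ of $\mathcal K$. On a neighbourhood of that set, $h^\sharp(x,s)=s^\nu h(x/s)$. Lemma 1 therefore gives $\int h^\sharp\Phi=0$.

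It remains to apply Parseval's identity to $\int h^\sharp(\Psi-\Phi)$, and to use $0\le1-(1-\mu_g)(1-\mu_{g'})\le\mu_g+\mu_{g'}$. ∎

## 3 Approximation of monotonic functions by one-hidden-layer networks

### 3.1 Known upper bounds

The next bounds are direct consequences of [Mha96] and [MSX24]. We derive them in Appendix B.1.

**Proposition 1.**

*(i) If $\sigma$ is real-analytic and not a polynomial, then $\mathcal E_n(\mathcal M^d)_p\le Cn^{-1/(pd)}$.*

*(ii) If $\sigma(t)=t^k\mathbf 1_{t\ge0}$ with $k\in\mathbb N$, then $\mathcal E_n(\mathcal M^d)_p\le Cn^{-1/\gamma_k}$, where $\gamma_k=pd+\frac{d(2-p)}{2k+d+1}$.*

### 3.2 Lower bound in $L^p(\lambda)$ norm

**Theorem 2.** *Let $\sigma$ have type $(\nu,\kappa)$. There is $c>0$, depending only on $d$, $p$ and $\nu$, such that for all $n\ge1$,*
$$\mathcal E_n(\mathcal M^d)_p\ \ge\ \mathcal E_n(\mathcal C^d)_p\ \ge\ c\,(\kappa n)^{-1/\gamma}.$$

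The proof is in Appendix A. The hard functions are indicators of half-spaces whose boundary has been given ripples of height and wavelength of order $1/N$.

**Remark 1 (Comparison with counting arguments).** The ripples carry $N^{d-1}$ bits, and this is all that a counting argument can use. But their lifts spread over about $N^d$ frequency directions, while Theorem 1 allows each neuron only a bounded number of directions on average. A network with fewer than $N^d$ neurons can follow the ripples only by creating errors away from the boundary. For $p>2$, errors of small amplitude are comparatively cheap, and $N^d$ drops to $N^{d-1+2/p}$.

**Remark 2.** Some assumption on $\sigma$ is necessary. With the sigmoid constructed in [MP99], $O(N^{d-1})$ neurons approximate every polynomial of degree $N$ arbitrarily well. By Jackson's theorem, that activation achieves the rate $n^{-1/(p(d-1))}$.

### 3.3 Matching upper bound in $L^p(\lambda)$ norm

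For $p>2$, both $pd$ and $\gamma_k$ exceed $\gamma$. The next result closes this gap. It is proved in Appendix B.2.

**Theorem 3.** *Let $2\le p<+\infty$. Let $\sigma$ be piecewise-polynomial, rational, the arctangent, the hyperbolic tangent or the logistic function. Assume that $\sigma$ is not almost everywhere equal to a polynomial. There is $C$, depending only on $d$, $p$ and $\sigma$, such that for all $n\ge1$,*
$$\mathcal E_n(\mathcal M^d)_p\le C\,n^{-\frac1{p(d-1)+2}}.$$

Theorems 2 and 3 and Proposition 1(i) give the exact order.

**Corollary 1.** *Both $\mathcal E_n(\mathcal M^d)_p$ and $\mathcal E_n(\mathcal C^d)_p$ lie between $c\,n^{-1/\gamma}$ and $C\,n^{-1/\gamma}$ in each of the following cases:*

- *$1\le p<+\infty$, and $\sigma$ is the arctangent or a non-polynomial rational function;*
- *$2\le p<+\infty$, and $\sigma$ is piecewise-polynomial and not almost everywhere a polynomial.*

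For $p<2$, we have $\gamma_k\to\gamma$ as $k\to+\infty$. So the exponent of Theorem 2 is also the best one valid for all piecewise-polynomial activations.

### 3.4 Comparison with two hidden layers

**Corollary 2.**

*(i) Let $\sigma$ be the Heaviside function, the ReLU or the arctangent. With two hidden layers, accuracy $\varepsilon$ on $\mathcal M^d$ is reached with $O(\varepsilon^{-\alpha})$ weights, up to a log factor if $p(d-1)=d$. With one hidden layer, at least $c\,\varepsilon^{-\gamma}$ weights are needed, and*
$$\gamma-\alpha=\min\{d(p-1),\ p,\ 2\}.$$

*(ii) Heaviside networks with $n$ neurons in the first hidden layer and one neuron in the second approximate $\mathcal C^d$ with error at most $Cn^{-1/(p(d-1))}$.*

The proof is in Appendix C.1. The separation in (i) is polynomial for every $p>1$. By (ii) and Theorem 2, one extra neuron divides the size needed on classifiers by at least $c\,\varepsilon^{-\min\{p,2\}}$, including when $p=1$.

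## 4 Conclusion and other possible applications

We determined the order of approximation of monotonic functions by one-hidden-layer networks in the cases listed in Corollary 1. For every $p>1$, the second hidden layer in the construction of [AFGM22] is necessary.

Since Theorem 2 is explicit in $\kappa$, it extends to activations that are well approximated by functions of small type. The next example is proved in Appendix C.2. It places no restriction on the inner weights.

**Corollary 3.** *Let $\sigma$ be the logistic function or the hyperbolic tangent, and restrict $\Sigma_n$ by $\sum_{i=1}^n|a_i|\le\Lambda$, where $\Lambda\ge2$. The worst-case $L^p(\lambda)$ error on $\mathcal M^d$ is then at least*
$$c\,\big(n\log^2(\Lambda n)\big)^{-1/\gamma}.$$
*If $p\ge2$ and $\Lambda\ge Cn^3$, it is at most $Cn^{-1/\gamma}$.*

We do not know whether the restriction on the output weights can be removed. The exact rate of Heaviside and ReLU networks for $p<2$ also remains open. For instance, when $d=2$ and $p=1$, the ReLU error lies between $c\,n^{-1/2}$ and $Cn^{-5/12}$.

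Finally, Theorem 1 does not involve monotonicity. It may be useful for other sets of functions with singularities along hypersurfaces, such as indicators of convex bodies.

---

# Supplementary material

## A Proof of Theorem 2

In this appendix, constants depend only on $d$, $p$ and $\nu$. Let $N$ be an integer larger than a suitable constant, and set
$$\ell=d-1,\qquad J=\{1,\dots,N\}^\ell,\qquad M=N^\ell,\qquad\rho=\kappa n/N^d .$$
We construct functions $f_\omega\in\mathcal C^d$, indexed by $\omega\in\{-1,1\}^J$, and prove the following statement.

**Claim.** *There is $c_0>0$ such that, if $\kappa n\le c_0N^{\gamma/p}$, then some $f_\omega$ is at $L^p(\Omega)$ distance at least $c_0N^{-1/p}$ from $\Sigma_n$.*

Here $\Omega$ is identified with a subset of $[0,1]^d$, as explained next. Theorem 2 follows by taking $N=\lceil C(\kappa n)^{p/\gamma}\rceil$.

### A.1 The hard functions

Take orthogonal coordinates $x=(t,y)\in\mathbb R\times\mathbb R^\ell$, with origin at the centre of $[0,1]^d$ and $t$-axis in the direction $(1,\dots,1)$. Scale them by a common factor so that $\Omega$ lies inside the unit cube. This preserves $\Sigma_n$ and multiplies norms by a constant.

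A positive step along an original axis increases $t$ by at least $d^{-1/2}$ times the displacement in $y$. Hence $\mathbf 1\{t+u(y)\ge0\}$ belongs to $\mathcal C^d$ whenever $u$ is $d^{-1/2}$-Lipschitz.

Fix a real even Schwartz function $\beta$ on $\mathbb R^\ell$ such that $\widehat\beta=1$ on $[2\pi,4\pi]^\ell$ and $\widehat\beta$ is supported in an annulus $\{4\le|\eta|\le C_0\}$. For $\vartheta\in[-2,2]^J$, let
$$u_\vartheta(y)=\sum_{j\in J}\vartheta_j\,\beta(Ny-j).$$
The decay of $\beta$, and Parseval's identity on the period cube $[2\pi,4\pi]^\ell$, give
$$\|u_\vartheta\|_1+\|u_\vartheta\|_\infty+N^{-1}\|\nabla u_\vartheta\|_\infty\le C,\qquad\|u_\vartheta\|_2^2\ge M^{-1}\sum_j\vartheta_j^2 .\tag{3}$$

For a small constant $\delta>0$, define
$$f_\omega(t,y)=\mathbf 1\{t+\delta u_\omega(y)/N\ge0\}.$$
By (3), $f_\omega\in\mathcal C^d$, and every difference $f_\omega-f_{\omega'}$ is supported in $\{|t|\le1/(6N)\}$.

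### A.2 The test functions

Fix a smooth function $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Fix a smooth $\zeta\ge0$ supported in $[2,3]$, with $\int s^{d+\nu}\zeta(s)\,ds=1$. For $\vartheta\in[-2,2]^J$, $L\in\{1,N\}$ and $v$ in the unit ball of $\mathbb R^\ell$, set
$$U(t,y,s)=\chi(Lt)\,\zeta(s)\,u_\vartheta\big((y-tv)/s\big).$$

A change of variables gives $\int h^\sharp U=\int_\Omega h\psi$, where
$$\psi(t,y)=\chi_0(Lt)\,u_\vartheta(y-tv),\qquad\chi_0(t)=\int s^{d+\nu}\zeta(s)\chi(st)\,ds .$$
The function $\chi_0$ takes values in $[0,1]$, equals $1$ for $|t|\le1/6$, and vanishes for $|t|\ge1/2$.

Write $\xi=(\xi_1,\eta,\tau)$ for the frequency dual to $(t,y,s)$. Then
$$\widehat U(\xi)=\frac1L\,\widehat\chi\Big(\frac{\xi_1+\eta\cdot v}L\Big)\,V_\vartheta(\eta,\tau),\tag{4}$$
where $V_\vartheta$ is the Fourier transform of $\zeta(s)u_\vartheta(y/s)$. By (3), $\|V_\vartheta\|_2\le C$. Explicitly,
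$$V_\vartheta(\eta,\tau)=\frac1M\sum_{j\in J}\vartheta_jH_\eta\Big(\tau+\frac{\eta\cdot j}N\Big),\qquad H_\eta(r)=\int\zeta(s)s^\ell\,\widehat\beta(s\eta/N)\,e^{-isr}ds .\tag{5}$$

The function $H_\eta$ vanishes unless $N\le|\eta|\le C_0N$. Integration by parts gives $|H_\eta(r)|+|H'_\eta(r)|\le C_a\langle r\rangle^{-a}$ for every $a>0$, uniformly in $\eta$ and $N$. Consequently, $|V_\vartheta|$ has integral $O(N^{-2})$ outside the set
$$\Gamma=\{(\eta,\tau):\ N\le|\eta|\le C_0N,\ |\tau|\le2\sqrt\ell\,C_0N\}.$$
The volume of $\Gamma$ is at most $CN^d$.

We use Theorem 1 with $R=N$. On $\mathbb R\times\Gamma$ we have $N\le|\xi|\le CN\langle\xi_1/N\rangle$. Polar coordinates and Theorem 1(i) thus give
$$\int_{\mathbb R\times\Gamma}\mu_g(\xi)\,\langle\xi_1/N\rangle^{-d-2}\,d\xi\le C\rho N^{d+1}.\tag{6}$$

**Lemma 2.**

*(i) If $\omega$ and $\omega'$ differ in at least $M/4$ coordinates and $\vartheta=\omega-\omega'$, then*
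$$\int_\Omega(f_\omega-f_{\omega'})\psi\ge c_1/N$$
*for a constant $c_1>0$.*

*(ii) Every bounded measurable function $h$ on $\Omega$ satisfies*
$$\Big|\int_\Omega h\psi\Big|\le\int_{\mathbb R\times\Gamma}\big|\widehat{h^\sharp}\big|\,\big|\widehat U\big|+CN^{-2}\|h\|_{L^1(\Omega)} .$$

*(iii) If $h=g-g'$ with $g,g'\in\Sigma_n$, then (ii) holds with the integrand on the right multiplied by $\mu_g+\mu_{g'}$.*

*Proof.* (i) We have $\chi_0(Lt)=1$ on the support of $f_\omega-f_{\omega'}$. By (3), $|u_\vartheta(y-tv)-u_\vartheta(y)|\le C\delta$ there. The integral over all of $\mathbb R^d$ is therefore
$$\int\!\!\int_{-\delta u_\omega(y)/N}^{-\delta u_{\omega'}(y)/N}u_\vartheta(y-tv)\,dt\,dy\ \ge\ \frac\delta N\big(\|u_\vartheta\|_2^2-C\delta\|u_\vartheta\|_1\big)\ \ge\ \frac\delta{2N},$$
once $\delta$ is small enough. The part outside $\Omega$ is $O(N^{-2})$ by the decay of $\beta$.

(ii) Apply Parseval's identity to $\int h^\sharp U$. Outside $\mathbb R\times\Gamma$, use (4) and $|\widehat{h^\sharp}|\le C\|h\|_{L^1(\Omega)}$.

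(iii) Let $\Psi$ be $U$ times a fixed smooth cutoff in $y$, equal to $1$ on $[-5,5]^\ell$ and supported in $[-6,6]^\ell$. Then $\Psi$ is supported in $\mathcal K$.

On the support of $Z=U-\Psi$, we have $|y|_\infty\ge5$, and the point $(y-tv)/s$ is at distance at least $|y|_\infty/15$ from $[0,1]^\ell$. Each derivative of $Z$ is thus $O((N|y|)^{-a})$ for every $a$. It follows that $\|Z\|_\infty+\|\widehat Z\|_1\le CN^{-2}$. Apply Theorem 1(ii) to $\Psi$, use $|\widehat\Psi|\le|\widehat U|+|\widehat Z|$, and conclude as in (ii). ∎

### A.3 Proof of the claim for $p\ge2$

We use Matoušek's theorem [Mat95]: any $M$ points of $\mathbb R^\ell$ can be given signs whose sum over every half-space is at most $C_\ell M^{1/2-1/(2\ell)}$ in absolute value. For $\ell=1$, alternating signs do this.

Let $\omega$ be such a choice of signs on $J$. By (5),
$$|V_\omega(\eta,\tau)|=\frac1M\Big|\int H_\eta'(r)\sum_{j:\ \tau+\eta\cdot j/N\ge r}\omega_j\ dr\Big|\le CN^{-\ell+(\ell-1)/2}=CN^{-d/2}.\tag{7}$$
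Take $\omega'=-\omega$, $\vartheta=2\omega$, $L=N$ and $v=0$.

Suppose that $g,g'\in\Sigma_n$ approximate $f_\omega,f_{\omega'}$ within $c_0N^{-1/p}$ in $L^p(\Omega)$, and let $h=g-g'$. Since $p\ge2$,
$$\|h\|_{L^2(\Omega)}\le CN^{-1/2}+Cc_0N^{-1/p}\le CN^{-1/p}.$$

The function $\psi$ is bounded and supported in $\{|t|\le1/N\}$. Hence $\|\psi\|_{L^{p'}(\Omega)}\le CN^{-1/p'}$, where $p'$ is the conjugate exponent. For small $c_0$, Hölder's inequality and Lemma 2(i) give $\int_\Omega h\psi\ge c_1/(2N)$.

On the other hand, (4), (6) and (7) give
$$\int_{\mathbb R\times\Gamma}(\mu_g+\mu_{g'})^2|\widehat U|^2\le CN^{-2}\cdot N^{-d}\cdot\rho N^{d+1}=C\rho/N .$$
By Lemma 2(iii), the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\frac{c_1}{2N}\le CN^{-1/p}(\rho/N)^{1/2}+CN^{-2}.$$
For large $N$, this gives $\kappa n=\rho N^d\ge cN^{d-1+2/p}=cN^{\gamma/p}$. This contradicts the hypothesis when $c_0<c$. ∎

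### A.4 Proof of the claim for $1\le p<2$

The error may now have tall spikes, so its $L^2$ norm is not controlled. We will find two targets whose spikes nearly cancel after averaging along lines of direction $(1,v)$. The averaging reduces the number of possible spike positions from $N^d$ to about $M$, which avoids a logarithmic loss.

On $\mathbb R\times\Gamma$, define a measure and an associated seminorm by
$$d\pi_v=\langle\xi_1+\eta\cdot v\rangle^{-d-3}\,d\xi,\qquad[h]_v=\big\|\widehat{h^\sharp}\big\|_{L^2(\pi_v)}.$$

Let $v$ be uniform in the unit ball. For $N\le|\eta|\le C_0N$, the variable $\eta\cdot v$ is bounded by $C_0N$ and has density at most $C/N$. Therefore
$$\mathbb E_v\langle\xi_1+\eta\cdot v\rangle^{-d-3}\le CN^{-1}\langle\xi_1/N\rangle^{-d-2}.$$
Plancherel's theorem and (6) then give
$$\mathbb E_v[h]_v^2\le CN^{-1}\|h\|_{L^2(\Omega)}^2,\qquad\mathbb E_v\int\mu_g\,d\pi_v\le C\rho N^d.\tag{8}$$

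Next, $G=(f_\omega-f_{\omega'})^\sharp$ is bounded, and is supported in a fixed bounded set intersected with $\{|t|\le1/N\}$. Substitute $r=\xi_1+\eta\cdot v$, then use Minkowski's inequality in $t$ and Plancherel's theorem in $(y,s)$. For every $v$, this yields
$$[f_\omega-f_{\omega'}]_v\le C\int\|G(t,\cdot,\cdot)\|_2\,dt\le C/N .\tag{9}$$

**Lemma 3.** *For every $|v|\le1$, the unit ball of $L^1(\Omega)$ is a union of at most $e^{M/16}$ sets of $[\cdot]_v$-diameter at most $C$.*

*Proof.* We have $\widehat{h^\sharp}=\int_\Omega h(x)A_x\,dx$, where, for $x=(t,y)$,
$$A_x(\xi)=\int_1^4s^{d+\nu}e^{-is(rt+\eta\cdot z+\tau)}ds,\qquad r=\xi_1+\eta\cdot v,\quad z=y-tv .$$
Apply Plancherel's theorem in $\tau$, then integrate in $r$ and $\eta$. The range of $\eta$ has volume at most $CM$. In $L^2(\pi_v)$ we obtain
$$\|A_x\|\le C\sqrt M,\qquad\|A_x-A_{x'}\|\le C\sqrt M\,\big(|t-t'|+N|z-z'|\big).$$

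For $i\ge0$, partition the $(t,z)$-space into nested dyadic boxes, of side $2^{-i}$ in $t$ and $2^{-i}/N$ in $z$. At most $CM2^{id}$ of them meet $\Omega$. Let $x_i$ be the centre of the box containing $x$, and expand
$$A_x=A_{x_0}+\sum_{i\ge1}(A_{x_i}-A_{x_{i-1}}).$$
If $\|h\|_1\le1$, this gives $\widehat{h^\sharp}=\sum_{i\geq 0}h_i$. Here $h_i$ lies in the convex hull of a fixed symmetric set of at most $CM2^{id}$ vectors, each of norm at most $C\sqrt M2^{-i}$.

Let $0<b<1$ and $m_i=\lfloor bM2^{-i}\rfloor$. Sample $m_i$ independent vectors of this set with mean $h_i$. Computing the variance shows that some average of $m_i$ such vectors is within $Cb^{-1/2}2^{-i/2}$ of $h_i$. When $m_i=0$, the zero vector achieves the same bound. The errors sum to at most $Cb^{-1/2}$.

There are at most $\binom{K+m}m\le(e(K+m)/m)^m$ averages of $m\geq 1$ elements of a $K$-point set. The logarithm of the total number of approximants is thus at most
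$$\sum_{i\ge0}bM2^{-i}\log\big(C2^{i(d+1)}/b\big)\le CbM\log(e/b).$$
This is at most $M/16$ for a small constant $b$. ∎

We now prove the claim. Here $\gamma/p=d$. Let $0<\epsilon<1$; the constants below do not depend on $\epsilon$. Suppose that $\rho\le\epsilon$, and that for every $\omega$ there is $g_\omega\in\Sigma_n$ such that $e_\omega=g_\omega-f_\omega$ satisfies $\|e_\omega\|_{L^p(\Omega)}^p\le\epsilon/N$. It suffices to reach a contradiction for small $\epsilon$ and large $N$.

Split $e_\omega=e_\omega^{(1)}+e_\omega^{(2)}$, where $e_\omega^{(1)}=e_\omega\mathbf 1\{|e_\omega|>1\}$. Since $1\le p<2$,
$$\|e^{(1)}_\omega\|_{L^1(\Omega)}\le\epsilon/N,\qquad\|e^{(2)}_\omega\|_{L^2(\Omega)}^2\le\epsilon/N .$$

**Step 1: many targets have a flat spectrum.** For $(\eta,\tau)\in\Gamma$, some coordinate of $\eta/N$ is at least $\ell^{-1/2}$ in absolute value. Summing first over that coordinate of $j$ gives
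$$\sum_j|H_\eta(\tau+\eta\cdot j/N)|^2\le CN^{\ell-1}.$$
For uniformly random signs, (5) then yields $\mathbb E|V_\omega(\eta,\tau)|^4\le3(CM^{-2}N^{\ell-1})^2\le CN^{-2d}$. By Markov's inequality, at least $2^{M-1}$ vectors $\omega$ satisfy
$$\int_\Gamma|V_\omega|^4\le CN^{-d}.\tag{10}$$

**Step 2: choice of a direction.** Fix $\omega$. By (8) and Markov's inequality, with probability at least $1/2$ over $v$,
$$[e^{(2)}_\omega]_v\le C\sqrt\epsilon/N\qquad\text{and}\qquad\int\mu_{g_\omega}\,d\pi_v\le C\epsilon N^d.\tag{11}$$
Hence there is one $v$ for which at least $2^{M-2}$ vectors satisfy both (10) and (11). We fix this $v$.

**Step 3: choice of a pair.** By Lemma 3, at least $2^{M-2}e^{-M/16}$ of these vectors have their functions $e^{(1)}_\omega$ in a common set of diameter at most $C\epsilon/N$. By Hoeffding's inequality, a Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ elements, which is fewer when $N$ is large. So two of these vectors, $\omega$ and $\omega'$, differ in at least $M/4$ coordinates.

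Put $e=e_\omega-e_{\omega'}$ and $h=g_\omega-g_{\omega'}$, so that $f_\omega-f_{\omega'}=h-e$. Both $e$ and $h$ have bounded $L^1(\Omega)$ norm. By (9) and (11),
$$[e]_v\le C\sqrt\epsilon/N,\qquad[h]_v\le C/N.$$

**Step 4: conclusion.** Take $\vartheta=\omega-\omega'$ and $L=1$. By (4), $|\widehat U|\,d\xi\le C|V_\vartheta|\,d\pi_v$ on $\mathbb R\times\Gamma$. Lemma 2(ii) gives
$$\Big|\int_\Omega e\psi\Big|\le C[e]_v\,\|V_\vartheta\|_2+CN^{-2}\le C\sqrt\epsilon/N+CN^{-2}.$$

Let $\mu=\mu_{g_\omega}+\mu_{g_{\omega'}}$, so that $\mu^4\le8\mu$. Lemma 2(iii), Hölder's inequality, (10) and (11) give
$$\Big|\int_\Omega h\psi\Big|\le C[h]_v\Big(\int\mu^4\,d\pi_v\Big)^{1/4}\Big(\int_\Gamma|V_\vartheta|^4\Big)^{1/4}+CN^{-2}\le C\epsilon^{1/4}/N+CN^{-2}.$$
With Lemma 2(i), we obtain $c_1\le C\epsilon^{1/4}+C/N$. This is false for small $\epsilon$ and large $N$. The claim follows, and so does Theorem 2. ∎

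## B Proofs of the upper bounds

Constants may now depend on $\sigma$. We return to the original coordinates.

### B.1 Smoothing, and proof of Proposition 1

Extend $f\in\mathcal M^d$ by zero to $\mathbb R^d$. Its total variation on each axis-parallel line is at most $2$, so $\|f(\cdot+z)-f\|_1\le C|z|$. For a fixed integer $m\ge0$, with $e_1$ the first basis vector, set
$$\tilde f=\sum_{j=0}^m(-1)^j\binom mjf(\cdot-2je_1).$$
Then $\tilde f=f$ on $[0,1]^d$, and $|\widehat{\tilde f}(\xi)|\le C|\xi|^m$. Since $\tilde f$ is bounded, $\|\tilde f(\cdot+z)-\tilde f\|_r\le C|z|^{1/r}$ for $r\in\{2,p\}$.

Fix a smooth radial function $\Theta$, equal to $1$ on $\{|\xi|\le1\}$ and to $0$ on $\{|\xi|\ge2\}$. For real $N\ge1$, define $S_N$ by $\widehat{S_N}=\Theta(\cdot/N)\widehat{\tilde f}$. The corresponding convolution kernel has integral $1$, and its gradient has integral $0$. Minkowski's inequality therefore gives
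$$\|\tilde f-S_N\|_r\le CN^{-1/r},\qquad\|S_N\|_{W^{1,r}}\le CN^{1-1/r},\qquad r\in\{2,p\}.\tag{12}$$

*Proof of Proposition 1.* We take $m=0$.

(i) Each derivative of $\sigma$ has countably many zeros, so there is a point at which none of them vanishes. Under this condition, [Mha96, Theorem 2.1] states that every $h\in W^{1,p}$ on a cube is within $Cn^{-1/d}\|h\|_{W^{1,p}}$ of $\Sigma_n$ in $L^p$. Apply it to $S_N$ with $N=n^{1/d}$, and use (12).

(ii) Let $s=k+(d+1)/2$. By [MSX24, Corollary 1], every $h\in W^{s,2}(\mathbb R^d)$ is within $Cn^{-s/d}\|h\|_{W^{s,2}}$ of $\Sigma_n$ in $L^\infty$ of a fixed ball. Since the spectrum of $S_N$ lies in $\{|\xi|\le 2N\}$, (12) gives $\|S_N\|_{W^{s,2}}\le CN^{s-1/2}$. The total error is at most $C(N^{-1/p}+N^{s-1/2}n^{-s/d})$. Take $N=n^{p/\gamma_k}$. ∎

### B.2 Proof of Theorem 3

**Step 1: a localized profile.** There are an integer $m\ge0$ and a finite linear combination $\varphi$ of functions $\sigma(at+b)$ such that
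$$|\varphi(t)|\le C\langle t\rangle^{-2},\qquad|\widehat\varphi(r)|\ge c|r|^m\quad\text{for }|r|\le2.\tag{13}$$
After a dilation, it suffices to obtain the second bound near $r=0$.

For the three sigmoids, take $\varphi=\sigma(\cdot+1)-\sigma$ and $m=0$. In the other cases, take a finite difference of $\sigma$ of high order. It is either bounded with compact support, or rational and $O(\langle t\rangle^{-2})$. It is not zero almost everywhere, since $\sigma$ is not a polynomial. On $r\geq 0$, its Fourier transform agrees with a nonzero entire function, which vanishes to finite order at $0$. Negative $r$ follow by conjugation.

We use this value of $m$ in the definition of $\tilde f$.

**Step 2: an integral representation.** Let $K$ be a power of $2$. Write $S_K=\sum_Nf_N$, where $N$ ranges over $1,2,4,\dots,K$, with $f_1=S_1$ and $f_N=S_N-S_{N/2}$ for $N\ge2$. By (12), $\|f_N\|_2\le CN^{-1/2}$.

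Fix $N$. Define a real function $F(\theta,b)$ on $\mathbb S^{d-1}\times\mathbb R$ through its Fourier transform in $b$:
$$\widehat F(\theta,r)=\frac{|r|^{d-1}\,\widehat{f_N}(r\theta)}{2(2\pi)^{d-1}\,\widehat\varphi(r/N)}\quad\text{for }0<|r|\le2N,$$
and $\widehat F=0$ elsewhere. With $d\theta$ now denoting surface measure, Fourier inversion in polar coordinates gives
$$f_N(x)=\iint F(\theta,b)\,N\varphi\big(N(\theta\cdot x-b)\big)\,db\,d\theta .$$

Put $B=N^{(d-2)/2}$. Then
$$\|F\|_2^2\le C\int\frac{|\xi|^{d-1}|\widehat{f_N}(\xi)|^2}{|\widehat\varphi(|\xi|/N)|^2}\,d\xi\le CB^2.$$
For $N\ge2$, this follows from (13), since the spectrum of $f_N$ lies in $\{N/2\le|\xi|\le2N\}$. For $N=1$, it follows from (13) and $|\widehat{\tilde f}(\xi)|\le C|\xi|^m$.

**Step 3: sampling.** Draw $(\theta,b)$ with density $\varrho$ proportional to $F^2/B^2+\langle b\rangle^{-2}$. The normalizing constant is bounded, so
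$$\varrho\ge cF^2/B^2\qquad\text{and}\qquad\varrho\ge c|F|/(B\langle b\rangle).$$
Let
$$X(x)=\frac{F(\theta,b)}{\varrho(\theta,b)}\,N\varphi\big(N(\theta\cdot x-b)\big).$$
For $x\in[0,1]^d$, the two lower bounds on $\varrho$ and (13) give
$$\mathbb EX(x)=f_N(x),\qquad\mathbb EX(x)^2\le CB^2N,\qquad|X(x)|\le CBN .$$

Let $\bar X$ be the mean of $n_N$ independent copies of $X$. For $p\ge2$, Rosenthal's inequality [Ros70] states that
$$\mathbb E|\bar X-\mathbb EX|^p\le C_p\Big((\mathbb EX^2/n_N)^{p/2}+n_N^{1-p}\,\mathbb E|X|^p\Big).$$
At each $x$, the right-hand side is at most $CB^p\big((N/n_N)^{p/2}+(N/n_N)^{p-1}\big)$. If $n_N\ge N$, the first term dominates. Integrating over $x$, we find a realization with
$$\|\bar X-f_N\|_{L^p(\lambda)}\le C\,(N^{d-1}/n_N)^{1/2}.$$
It is a network with at most $Cn_N$ neurons.

**Step 4: summing over scales.** Take $n_N=\lceil K^{2/p+1/2}N^{d-3/2}\rceil$, which is at least $N$. The error at scale $N$ is at most $CK^{-1/p}(N/K)^{1/4}$. With (12), the total error is at most $CK^{-1/p}$. The total number of neurons is at most $CK^{d-1+2/p}$.

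Choose the largest $K$ for which this last bound does not exceed $n$. If there is none, then $n$ is bounded and the zero network suffices. ∎

## C Proofs of the corollaries

### C.1 Proof of Corollary 2

(i) The lower bound is Theorem 2. By [AFGM22, Proposition 6], Heaviside networks with two hidden layers and $W$ weights achieve error $CW^{-1/\alpha}$, with an extra factor $\log W$ if $p(d-1)=d$.

In that construction, the second-layer pre-activations are integers. Adding $1/2$ to them leaves the output unchanged, and all pre-activations are then nonzero almost everywhere. Replace each Heaviside neuron by a steep normalized arctangent, or by a steep ramp made of two ReLUs. Dominated convergence transfers the bound to these activations.

(ii) Use the coordinates $(t,y)$ of Appendix A.1. Let $f\in\mathcal C^d$ be nonzero, and let $O$ be the positive orthant of the original coordinates. The set $\{f=1\}+O$ meets the unit cube in $\{f=1\}$. Up to a null set, it is the epigraph $\{t\ge u(y)\}$ of a function $u$. This function is an infimum of translates of the Lipschitz function whose epigraph is $O$. Hence $\|u\|_{W^{1,\infty}}\le C$ on a fixed ball containing the projection of the cube.

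By [Pet98], or [MSX24, Corollary 2], Heaviside networks with one hidden layer of $n$ neurons approximate the unit ball of $W^{1,2}$ on a ball of $\mathbb R^{d-1}$ with $L^2$ error at most $Cn^{-1/(d-1)}$. Let $u_n$ be such an approximation of $u$. The function $g=\mathbf 1\{t-u_n(y)\ge0\}$ uses one further neuron, with a skip connection for $t$. It satisfies
$$\|f-g\|_{L^p(\lambda)}^p\le C\|u-u_n\|_{L^1}\le Cn^{-1/(d-1)}.\qquad∎$$

### C.2 Proof of Corollary 3

The two activations differ by affine changes, so we treat $\sigma=\tanh$.

**Lower bound.** For $|u|<\pi$, let $h(u)=(1+t^2)\sigma'(t)$ with $t=\tan(u/2)$. Put $r=\pi-|u|$. On the complex disc of centre $u$ and radius $cr$, the function $h$ is holomorphic and bounded by $Ce^{-c/r}$. By Cauchy's estimates, $h$ extends to a smooth $2\pi$-periodic function with $\|h^{(j)}\|_\infty\le C^{j+1}(j!)^2$. Its Fourier coefficients are therefore $O(e^{-c\sqrt{|j|}})$. So its Fourier sum $h_K$ of degree $K$ satisfies $\|h-h_K\|_\infty\le Ce^{-c\sqrt K}$.

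Define
$$\sigma_K(t)=\int_0^t\frac{h_K(2\arctan z)}{1+z^2}\,dz .$$
Then $\sup_{\mathbb R}|\sigma-\sigma_K|\le Ce^{-c\sqrt K}$. Moreover, $(1+t^2)^{K+2}\sigma_K''$ is a polynomial of degree at most $2K+1$. Thus $\sigma_K$ has type $(1,2K+4)$.

Replacing $\sigma$ by $\sigma_K$ changes a network by at most $C\Lambda e^{-c\sqrt K}$. By Theorem 2, the worst-case error is at least
$$c(Kn)^{-1/\gamma}-C\Lambda e^{-c\sqrt K}.$$
Take $K=\lceil C'\log^2(\Lambda n)\rceil$ with $C'$ large.

**Upper bound.** For this activation, Appendix B.2 has $m=0$, and $\widehat\varphi$ is smooth and does not vanish on $[-2,2]$. So $\widehat F(\theta,\cdot)$ is supported in $[-2N,2N]$, with supremum and Lipschitz constant at most $CN^{d-1}$. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|F\|_1\le CN^d$.

The expected sum of the absolute output weights at scale $N$ is thus at most $CN\|F\|_1\le CN^{d+1}$. By Markov's inequality, one realization satisfies both this bound and the error bound of Step 3, up to constants. The sum over all scales $N\le K$ is at most $CK^{d+1}$. Since $n\ge K^{d-1}$, this is at most $Cn^3$. ∎
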